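\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\ind}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\hat}{\widehat}

\title{A Quarter-Power Law for Recurrent Multilevel Splitting\\ with a Distance-Based Importance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Multilevel Splitting (RMS) estimates a small steady-state probability $\gamma$ of a Markov chain. We ask how many transitions it needs, in expectation, for its relative error to vanish in probability, when the importance function is distance-based and the parameters are fixed in advance. For a half-space and an Ornstein--Uhlenbeck (OU) chain with symmetric drift matrix and small time step, $\gamma^{-1/4-o(1)}$ transitions suffice in every dimension. The exponent $1/4$ cannot be lowered. Real eigenvalues alone guarantee no polynomial gain over Monte Carlo: the exponent can be arbitrarily close to $1$, even when the observed coordinate is exactly a one-dimensional OU chain. We also find the exact exponent for every stable OU chain. For exactly sampled gradient diffusions with a strongly convex potential, and rare sets that are unions of unit balls, we bound the exponent in terms of the condition number of the potential. For isotropic noise or linear drift these bounds are sharp as the time step vanishes.
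\end{abstract}

\section{Introduction}\label{s:intro}

Let $(X_n)$ be a Markov chain on $\R^d$ with stationary law $\mu$, and let $B$ be a set for which
\[\gamma:=\mu(B)\]
is very small. A plain simulation needs of order $1/\gamma$ steps to see $B$ at all. The RMS algorithm of \citet{BCM} cuts the path into cycles at its entrances into a recurrency set $A$, and estimates the time per cycle spent in $B$ by multilevel splitting. They prove that it is logarithmically efficient under idealized assumptions. The main one is that the chance of advancing from one level of the importance function $H$ to the next does not depend on the point at which the level was entered.

In practice such an $H$ is not available, and one uses the distance to $B$, as all the experiments of \citet{BCM} do. This choice performed well for a ten-dimensional OU process whose drift matrix $Q$ has real eigenvalues, and poorly for a rotating OU process in the plane. Two questions arise. Does the distance-based importance function come with any guarantee once the idealized assumptions fail? And how far can better thresholds and splitting factors improve it?

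It is well known that a poor importance function can make splitting inefficient. \citet{GHSZ} identified the mechanism: the likeliest route to $B$ may differ from the likeliest route to an intermediate level, and the estimator is then typically far too small. The extra variance caused by the entrance points is studied by \citet{AFW} and \citet{LL}. \citet{DD} relate the performance of splitting to subsolutions of a Hamilton--Jacobi equation. Closest to our questions, \citet{CMR} express the small-noise exponent of the large-sample variance of adaptive splitting, for a general importance function, as a variational problem. In the steady-state setting, \citet{WAS} find the smallest asymptotic variance of weighted ensemble sampling; their near-optimal scheme uses the solution of a Poisson equation. These results describe the performance on a given model. We are not aware of earlier work that finds the worst case of the distance-based choice over a class of models.

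We solve this extremal problem for several natural classes. Write $\gamma^{-\cE+o(1)}$ for the least expected workload at which RMS, with parameters fixed in advance, gives $\hat\gamma/\gamma\to1$ in probability. Monte Carlo has exponent $1$. For OU chains with a small time step and the half-spaces $A,B$ used by \citet{BCM}, we prove that
\[
\sup_{Q\ \text{symmetric}}\cE=\frac14,\qquad\qquad
\sup_{Q\ \text{with real eigenvalues}}\cE=1 .
\]
The bound $1/4$ is achieved by one scheme, whose thresholds depend only on the stationary law of the observed coordinate. It is uniform in the dimension as long as the relaxation time is $\gamma^{-o(1)}$. For reversible OU diffusions and any union of unit balls $B$, with distance measured in the Mahalanobis metric, the worst case is $1/2$ in the limit of small time steps. We obtain a sharp constant for a class of nonlinear gradient diffusions as well.

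Section~\ref{s:prelim} describes the algorithm and defines $\cE$. Section~\ref{s:param} reduces the choice of parameters to a property of the path leading to $B$. Section~\ref{s:OU} treats OU chains, Section~\ref{s:grad} treats gradient diffusions, and Section~\ref{s:summary} is a summary. The longer proofs are in Appendices~\ref{a:tech} and~\ref{a:grad}.

\section{Preliminaries}\label{s:prelim}

\subsection{Recurrent Splitting as a Branching Process}

Let $(X_n)_{n\in\mathbb Z}$ be stationary and ergodic with kernel $P$. The function $H:\R^d\to[0,1]$ vanishes on $A$ and equals $1$ exactly on $B$. A \emph{crossing} occurs at time $n$ if $X_{n-1}\notin A$ and $X_n\in A$. Let $\alpha$ be the probability of this event, $\nu$ the law of $X_n$ given it, and $L$ the first positive crossing time. The \emph{age} $a$ is the least $k\ge0$ with a crossing at time $-k$.

\begin{algorithm}[RMS]\label{alg}\
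\begin{enumerate}
\item Simulate $n_*$ transitions of the stationary chain. Let $\hat\alpha$ be the fraction that are crossings, and $\hat\nu$ the empirical law of their endpoints. If $\hat\alpha=0$, return $0$.
\item Draw $n_0$ independent particles of generation $0$ from $\hat\nu$. A particle of generation $j$ with ancestral path $x_0,\ldots,x_j$ has a multiplicity $N_j=N_j(x_0,\ldots,x_{j-1})$, where $N_0=n_0$. It makes $N_{j+1}/N_j$ independent transitions from $x_j$. Those that are not crossings produce the particles of generation $j+1$.
\item Return $\hat\gamma:=\hat\alpha\sum_v\ind\{X_v\in B\}/N_v$. The sum is over all particles $v$, with position $X_v$ and multiplicity $N_v$.
\end{enumerate}
\end{algorithm}

A \emph{threshold rule} has levels $0=\ell_0<\dots<\ell_m=1$ and positive integer splitting factors $n_0,\ldots,n_m$, and puts
\[
N_j=N\big(\max_{i<j}H(x_i)\big),\qquad N(y):=\prod_{i:\,\ell_i\le y}n_i .
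\]
An empty maximum is $0$ throughout. This is Algorithm~2 of \citet{BCM}, including its resampling of cycle origins. In Proposition~\ref{p:lower} and Theorem~\ref{t:real} we also allow \emph{general rules}. There the $N_j$ are arbitrary positive functions, and the number of transitions is random with conditional mean $N_{j+1}/N_j$, so particles may be killed.

The \emph{workload} $W$ is the expected number of transitions in Steps 1 and 2. For any function $\phi\ge0$ of the ancestral path,
\begin{equation}\label{e:many}
\Exp\Big[\hat\alpha\sum_v\frac{\phi(v)}{N_v}\Big]=\Exp\,\phi(X_{-a},\ldots,X_0).
\end{equation}
Indeed, by induction on $j$, the sum over generation $j$ has conditional mean $\Exp_{\hat\nu}[\phi(X_0,\ldots,X_j);\,j<L]$ given Step~1. Since $\Exp[\hat\alpha\hat\nu]=\alpha\nu$, this generation contributes $\Exp[\phi(X_{-j},\ldots,X_0);\,a=j]$.

In particular $\Exp\hat\gamma=\gamma$. Put $N^+:=N_{a+1}(X_{-a},\ldots,X_0)$ and $G(y):=\mu(H\ge y)$. Taking $\phi=N_{j+1}$ and using $\hat\alpha\le1$ gives
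\begin{equation}\label{e:work}
W\ge\Exp N^+,\qquad\text{and for a threshold rule}\qquad W\ge\sup_{y}N(y)G(y).
\end{equation}

\subsection{The Workload Exponent}

We consider sequences of problems with $\Gamma:=|\log\gamma|\to\infty$. The chain may vary along the sequence. Its \emph{relaxation time} $\tau$ is the least $n\ge1$ with $\|P^nf\|\le\frac12\|f\|$ for all centered $f\in L^2(\mu)$. Let $\beta:=\min\{\mu(A),\mu(H>0)\}$. We assume, and verify in each application, that
\begin{equation}\label{e:ass}
\log(\tau/\beta)=o(\Gamma),\qquad H(X_0)\text{ has no atoms in }(0,1).
\end{equation}

A choice of parameters is \emph{consistent} if $\hat\gamma/\gamma\to1$ in probability. The \emph{workload exponent} $\cE$ is the infimum of the $s$ for which there is a consistent threshold rule with $W\le\gamma^{-s}$ eventually.

Consistency yields a mean-square guarantee at five times the cost. If $\tilde\gamma$ is the median of five independent runs, then Markov's inequality gives $\p(\tilde\gamma>t\gamma)\le10t^{-3}$. So $(\tilde\gamma/\gamma)^2$ is uniformly integrable, and consistency implies $\Exp(\tilde\gamma-\gamma)^2/\gamma^2\to0$.

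Only a short stretch of the past will matter. Put $J:=2\tau\lceil2\Gamma^2/\beta\rceil=\gamma^{-o(1)}$.

\begin{lemma}\label{l:age}
We have $\Exp a\le8\tau/\beta$ and $\p(a\ge J)\le2e^{-\Gamma^2}$. For every $n_*$, we have $\p\big(0<\hat\alpha<1/(4J)\big)\le4e^{-\Gamma^2}$.
\end{lemma}

\begin{proof}
The proof is in Appendix~\ref{a:tech}.
\end{proof}

\section{Choice of Parameters}\label{s:param}

The two propositions of this section are our tools. They adapt to RMS the truncation argument with which \citet{CD} found the sample size of importance sampling.

Let $\p^*:=\p(\,\cdot\,|\,X_0\in B)$. We write `whp' for `with $\p^*$-probability tending to one', and $o_P$, $O_P$ also refer to $\p^*$. By Lemma~\ref{l:age}, $a<J$ whp. The law of $X_{-k}$ under $\p^*$ has density $P^k(\cdot,B)/\gamma$ with respect to $\mu$. Hence $\Lambda_k:=P^k(X_{-k},B)/\gamma$ satisfies, for every set $C$ and $t>0$,
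\begin{equation}\label{e:dens}
\p^*(X_{-k}\in C,\ \Lambda_k\le t)\le t\,\mu(C).
\end{equation}
For $0\le k\le a$, let $N^{(k)}:=N_{a-k}(X_{-a},\ldots,X_{-k-1})$ be the multiplicity at time $-k$, and define
\[
\bar H_k:=\max_{k<j\le a}H(X_{-j}),\qquad \Theta:=\max_{0\le k\le a}\Lambda_k\,G(\bar H_k).
\]
For a threshold rule, $N^{(k)}=N(\bar H_k)$. Informally, $\Lambda_k$ is the rarity of the state $k$ steps before a visit to $B$, and $1/G(\bar H_k)$ is the part of that rarity which $H$ has detected.

The \emph{doubling scheme} takes $n_*=n_0$ and $n_1=\dots=n_m=2$. Here $m$ is the least positive integer with $2^{-m}\mu(H>0)\le\gamma$, and the levels solve $G(\ell_i)=2^{-i}\mu(H>0)$ for $0<i<m$. It follows that
\begin{equation}\label{e:doubling}
N(y)G(y)\ge\beta n_0/2\quad(0\le y\le1),\qquad \Exp N(H(X_0))\le2(m+1)n_0 .
\end{equation}

\begin{proposition}\label{p:upper}
Assume \eqref{e:ass}, and fix $s\ge0$, $\ep>0$. If $\Theta\le\gamma^{-s}$ whp, then the doubling scheme with $n_0=\lceil\gamma^{-s-\ep}\rceil$ is consistent and has $W=\gamma^{-s-\ep-o(1)}$. In particular, $\cE\le s$.
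\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{a:tech}.
\end{proof}

\begin{proposition}\label{p:lower}
Assume \eqref{e:ass}, fix $\ep>0$, and consider a general rule. Let
\[p:=\liminf\p^*\big(\Lambda_k\ge\gamma^{-\ep}N^{(k)}\text{ for some }k\le a\big).\]
If $p>0$, the rule is not consistent. If $p=1$, then $\hat\gamma/\gamma\to0$ in probability. For a threshold rule with $W\le\gamma^{-s+\ep}$ we have $p\ge\liminf\p^*(\Theta\ge\gamma^{-s})$.
\end{proposition}

\begin{proof}
Call a particle $v$ \emph{heavy} if $P^k(X_v,B)\ge\gamma^{1-\ep}N_v$ for some $k<J$. By \eqref{e:many},
\[
\Exp\big[\hat\alpha\cdot\#\{\text{heavy particles}\}\big]\le\gamma^{\ep-1}\sum_{k<J}\Exp P^k(X_0,B)=J\gamma^\ep .
\]
By Lemma~\ref{l:age}, a heavy particle exists with probability at most $4J^2\gamma^\ep+4e^{-\Gamma^2}\to0$. Let $\gamma'$ be the contribution to $\hat\gamma$ of the particles with no heavy particle on their ancestral path. Then $\p(\hat\gamma\ne\gamma')\to0$, while $\Exp\gamma'\le(1-p+o(1))\gamma$ by \eqref{e:many}. The first two claims follow from Fatou's lemma and Markov's inequality. The last holds because $N^{(k)}\le W/G(\bar H_k)$ by \eqref{e:work}.
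\end{proof}

\section{Ornstein--Uhlenbeck Process}\label{s:OU}

Consider the Euler chain
\begin{equation}\label{e:OU}
X_{n+1}=FX_n+\sqrt h\,Z_n,\qquad F:=I-hQ,
\end{equation}
where the $Z_n$ are independent standard normal vectors and $F$ has spectral radius below $1$. Let $M$ be the stationary covariance, $\sigma^2:=M_{11}$, and $Y_n:=X_n^{(1)}/\sigma$. Following \citet[Section~5.2]{BCM}, take
\begin{equation}\label{e:default}
A=\{x_1\le0\},\qquad B=\{x_1\ge\sigma u\},\qquad H(x)=\min\{1,(x_1)_+/(\sigma u)\},
\end{equation}
and let $u\to\infty$. Then $\Gamma\sim u^2/2$ and $\beta=1/2$. The maximal correlation of two jointly Gaussian vectors is attained by linear functions \citep{KR}, so $P^n$ has norm $\|M^{-1/2}F^nM^{1/2}\|$ on centered functions. In particular, \eqref{e:ass} holds for fixed $Q$ and $h$.

The results depend on the two sequences
\[
c_k:=\Exp[Y_0Y_{-k}],\qquad r_k:=\Var\,U_k,\quad\text{where }U_k:=\Exp[Y_0\,|\,X_{-k}].
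\]
Note that $c_k^2\le r_k$, that $r_1<r_0=1$, and that $r_k$ decreases to $0$.

\begin{lemma}\label{l:gauss}
Assume \eqref{e:ass}. Uniformly in $k\le J$ and $y\in[0,1]$,
\[
H(X_{-k})=(c_k)_++o_P(1),\qquad \Lambda_k\le\gamma^{-r_k-o_P(1)},\qquad G(y)=\gamma^{y^2+o(1)} .
\]
For each fixed $k$, also $\Lambda_k\ge\gamma^{-r_k+o_P(1)}$.
\end{lemma}

\begin{proof}
The variables $Y_{-k}-c_kY_0$ and $U_k-r_kY_0$ are centered Gaussian with variance at most $1$, and are jointly independent of $Y_0$. They therefore keep their law under $\p^*$, and their largest modulus over $k\le J$ is $O_P(\sqrt{\log J})=o_P(u)$. Also $Y_0=u+O_P(1)$. This proves the first claim, and shows that $U_k=ur_k+o_P(u)$ uniformly. The second claim follows from
\[
P^k(X_{-k},B)\le e^{-u^2}\,\Exp[e^{uY_0}\,|\,X_{-k}]=\exp\big(-u^2+uU_k+\tfrac12u^2(1-r_k)\big).
\]
The third is the usual Gaussian tail estimate. For the last, the event $\{U_k\ge u(r_k-\ep)\}$ occurs whp and has $\p$-probability at most $\exp(-u^2r_k/2+\ep u^2)$. Now apply \eqref{e:dens}.
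\end{proof}

\subsection{General $Q$: the Exact Exponent}

Let $k_0:=\inf\{k\ge1:c_k\le0\}\le\infty$ and $\bar c_k:=\max_{k<j<k_0}c_j$.

\begin{theorem}\label{t:exact}
For the chain \eqref{e:OU} with fixed $Q$ and $h$, and the choices \eqref{e:default},
\begin{equation}\label{e:exact}
\cE=\max_{0\le k<k_0}\big(r_k-\bar c_k^{\,2}\big).
\end{equation}
If $k_0=\infty$ or $c_{k_0}<0$, then for every $\ep>0$ and every threshold rule with $W\le\gamma^{-\cE+\ep}$ we have $\hat\gamma/\gamma\to0$ in probability.
\end{theorem}

\begin{proof}
Let $\kappa$ be the right side of \eqref{e:exact}. The maximum is attained, since the term $k=0$ is positive and $r_k\to0$.

Fix $\ep>0$. Let $k_1:=k_0$ if this is finite, and otherwise choose $k_1$ with $r_{k_1}\le\ep$. By Lemma~\ref{l:gauss}, whp $X_{-j}\notin A$ for all $0\le j<k_1$, so that $a\ge k_1$. For $k<k_1$ it follows that $\bar H_k^2\ge\bar c_k^{\,2}-\ep-o_P(1)$. For $k\ge k_1$ we use $G\le1$, together with $r_k\le r_{k_0-1}\le\kappa$ if $k_0<\infty$ and $r_k\le\ep$ otherwise. Thus $\Theta\le\gamma^{-\kappa-2\ep}$ whp, and Proposition~\ref{p:upper} gives $\cE\le\kappa$.

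Now let $k$ attain the maximum. Again $a>k$ whp. If $k_0=\infty$, then $\bar H_k\le\bar c_k+o_P(1)$. If $k_0<\infty$, the same bound holds on the event $\{Y_{-k_0}\le0\}$, because a cycle does not return to $A$ after leaving it, so that $X_{-a},\ldots,X_{-k_0}$ all lie in $A$. This event occurs whp if $c_{k_0}<0$, and has $\p^*$-probability $1/2$ if $c_{k_0}=0$. Whenever the bound holds, $\Theta\ge\gamma^{-\kappa+o_P(1)}$. Proposition~\ref{p:lower} completes the proof.
\end{proof}

For $d=1$, $Q=1$ and $h<1$ we get $\cE=2h-h^2$, which vanishes with $h$. For the rotating example $Q=\left[\begin{smallmatrix}1&\theta\\-\theta&1\end{smallmatrix}\right]$, put $w:=1-h+ih\theta$. Then $c_k=\mathrm{Re}\,w^k$ and $r_k=|w|^{2k}$, so
\[
\lim_{h\downarrow0}\cE=\max_{0\le t\le\pi/(2\theta)}e^{-2t}\sin^2\theta t=\frac{\theta^2}{1+\theta^2}\exp\Big(-\frac{2\arctan\theta}{\theta}\Big).
\]
At $\theta=0.5,\,1,\,1.5,\,2,\,3$ this is about $0.03,\,0.10,\,0.19,\,0.26,\,0.39$. The trend agrees with the loss of efficiency in Table~3 of \citet{BCM}.

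\subsection{Symmetric $Q$: the Quarter-Power Law}

\begin{theorem}\label{t:quarter}
Consider the chain \eqref{e:OU} with the choices \eqref{e:default}, and fix $\ep>0$.
\begin{enumerate}
\item[\rm(i)] Let $Q$ be symmetric, with the eigenvalues of $hQ$ in $[\delta,1/8]$. The quantities $d$, $Q$, $h$ and $\delta>0$ may depend on $u$, provided that $\log(1/\delta)=o(u^2)$. Then the doubling scheme with $n_0=\lceil\gamma^{-1/4-\ep}\rceil$ is consistent and has $W=\gamma^{-1/4-\ep-o(1)}$. Hence $\cE\le1/4$.
\item[\rm(ii)] For each $h\in(0,1/8]$ there is a fixed symmetric $2\times2$ matrix $Q$, with eigenvalues in $(0,1]$, such that every threshold rule with $W\le\gamma^{-1/4+\ep}$ has $\hat\gamma/\gamma\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $M=h(I-F^2)^{-1}$ commutes with $F$. Thus $\tau\le\lceil1/\delta\rceil$, and \eqref{e:ass} holds. By the spectral theorem there is a random variable $\zeta$, with values among the eigenvalues of $F$, such that
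\[
c_k=\sigma^{-2}e_1^\top F^kMe_1=\Exp\zeta^k,\qquad r_k=\sigma^{-2}e_1^\top F^kMF^ke_1=c_{2k}.
\]
Since $7/8\le\zeta<1$, the sequence $c_k$ is positive and decreasing. For $k\ge1$,
\[
r_k-c_{k+1}^2\le c_{k+1}-c_{k+1}^2\le\tfrac14,
\]
and for $k=0$ we have $1-c_1^2\le15/64<1/4$.

If $k<a$, then $\bar H_k\ge H(X_{-k-1})$, so Lemma~\ref{l:gauss} gives $\Lambda_kG(\bar H_k)\le\gamma^{-1/4-o_P(1)}$, uniformly in $k$. If $k=a$, then $H(X_{-a})=0$ forces $r_a\le c_a=o_P(1)$, so $\Lambda_a\le\gamma^{-o_P(1)}$. Hence $\Theta\le\gamma^{-1/4-\ep/2}$ whp, and Proposition~\ref{p:upper} applies.

(ii) Give $Q$ the eigenvalues $1$ and $\lambda\in(0,1)$. Rotating the eigenvectors moves $\p(\zeta=1-h)$ continuously from $0$ to $1$, so we can arrange that
\[c_k=\tfrac12(1-h)^k+\tfrac12(1-h\lambda)^k .\]
Take $k=\lceil\lambda^{-1/2}\rceil$. As $\lambda\downarrow0$, both $r_k=c_{2k}$ and $\bar c_k=c_{k+1}$ tend to $1/2$. Fix $\lambda$ with $r_k-\bar c_k^{\,2}>1/4-\ep/2$ and apply Theorem~\ref{t:exact}, with $k_0=\infty$.
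\end{proof}

\textit{Conclusions.} In the worst case $Y$ is the sum of a slow and a fast mode of equal variance. On the way to $B$ the slow mode alone first climbs to $u/2$, which has probability about $\gamma^{1/2}$. The level $u/2$ itself has probability about $\gamma^{1/4}$, because the two modes can share the effort. So only a fraction $\gamma^{1/4}$ of the particles at that level is useful. Part~(i) shows that adding further modes cannot make matters worse.

\subsection{$Q$ with Real Eigenvalues}

Symmetry cannot be weakened to a condition on the eigenvalues. The next example also defeats rules that use the whole history of the observed coordinate, such as its time averages or increments. It is built on an all-pass filter, a classical device in time series analysis.

\begin{theorem}\label{t:real}
Let $h,\ep\in(0,1)$. There are a dimension $d$ and a matrix $Q$, all of whose eigenvalues equal $1$, for which \eqref{e:OU}--\eqref{e:default} has the following properties.
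\begin{enumerate}
\item[\rm(i)] The process $(Y_n)$ has exactly the same law as in the case $d=1$, $Q=1$.
\item[\rm(ii)] Consider any general rule whose multiplicities depend only on the first coordinates of the ancestral path. If $W\le\gamma^{-1+\ep}$, then $\hat\gamma/\gamma\to0$ in probability. In particular, $\cE\ge1-\ep$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $b:=1-h$ and $\varphi(z):=(b+z)/(1+bz)$. Let $C$ be the $d\times d$ matrix with entries $\varrho\in(0,1)$ just above the diagonal and zeros elsewhere. Then $T:=\varphi(C)$ is upper triangular with diagonal entries $b$, and
\[
\Sigma:=I-TT^\top=(1-b^2)(I+bC)^{-1}(I-CC^\top)(I+bC)^{-\top}
\]
is positive definite. The chain $\xi_{n+1}=T\xi_n+\Sigma^{1/2}Z_n$ has stationary law $N(0,I)$.

Choose an orthogonal $O$ for which $O^\top e_1$ is a positive multiple of $\Sigma^{1/2}e_1$, and put $X_n:=\sqrt h\,O\Sigma^{-1/2}\xi_n$. This chain has the form \eqref{e:OU} with $F$ similar to $T$, so all eigenvalues of $Q$ equal $1$. Moreover $Y_n=\xi^{(1)}_n$. Hence $c_k=(T^k)_{11}=b^k$, which proves (i).

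Write $\varphi(z)^k=\sum_j\varphi_{k,j}z^j$. Since $|\varphi|=1$ on the unit circle, Parseval's identity gives $\sum_j\varphi_{k,j}^2=1$. Therefore, for each fixed $k$,
\[
r_k=|e_1^\top T^k|^2=\sum_{j<d}\varrho^{2j}\varphi_{k,j}^2\longrightarrow1\qquad(d\to\infty,\ \varrho\uparrow1).
\]
Fix $k$ such that $c:=b^{k+1}$ satisfies $c^2<\ep/4$. Then fix $d$ and $\varrho$ with $r_k>1-\ep/4$. By Lemma~\ref{l:gauss}, whp $a>k$ and $\Lambda_k\ge\gamma^{-1+\ep/4}$.

Let $N'$ be the variable $N^+$ computed at time $-k-1$ instead of time $0$. It is a function of $(Y_j)_{j<-k}$, it equals $N^{(k)}$ on $\{a>k\}$, and $\Exp N'\le W$ by \eqref{e:work}. By (i), $(Y_n)$ is Markov in its own filtration, so
\[
\p\big(Y_0\ge u\,\big|\,(Y_j)_{j<-k}\big)\le\exp\big(-u^2+ucY_{-k-1}+\tfrac12u^2(1-c^2)\big).
\]
The event $\{Y_{-k-1}\le cu+\sqrt u\}$ occurs whp, and on it the right side is at most $\gamma^{1-c^2-o(1)}$. Consequently
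\[
\Exp^*\big[N';\,Y_{-k-1}\le cu+\sqrt u\,\big]\le W\gamma^{-c^2-o(1)} .
\]
By Markov's inequality, whp $N^{(k)}\le W\gamma^{-\ep/4}\le\gamma^{\ep/2}\Lambda_k$. Proposition~\ref{p:lower} applies with $p=1$.
\end{proof}

Since $\Theta\le1/\gamma$, we always have $\cE\le1$, so the supremum over real spectra is exactly $1$. Already for $d=2$ the construction gives $r_k-c_k^2=\varrho^2k^2b^{2k-2}(1-b^2)^2$. By Theorem~\ref{t:exact}, $\cE\to4/e^2\approx0.54$ as $h\downarrow0$ and $\varrho\uparrow1$.

\textit{Conclusions.} Two chains can have the same observed process and yet have exponents $2h-h^2$ and almost $1$. They share the crossing frequency, all conditional probabilities between levels, and the law of the time spent in $B$. No statistic of an unbranched path of $H(X_n)$ can tell them apart.

\section{Gradient Diffusions and General Rare Sets}\label{s:grad}

We now allow nonlinear drift and rare sets of almost arbitrary shape. Let the chain consist of the exact values, at multiples of $h$, of the diffusion
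\begin{equation}\label{e:sde}
\mathrm dX_t=-D\nabla V(X_t)\,\mathrm dt+\sqrt{2D}\,\mathrm dW_t .
\end{equation}
Here $(W_t)$ is a standard Wiener process, $D$ is symmetric and positive definite, and $V$ is smooth with
\[V(0)=0,\qquad\nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq KI .\]
The chain is reversible with $\mu\propto e^{-V}$. We keep $d,D,V,h$ fixed and let $A$ be the closed unit ball at the origin. The sets $B$ are closed unions of unit balls with $\dist(0,B)\to\infty$, and
\begin{equation}\label{e:H}
H(x)=\big(1-\dist(x,B)/\dist(A,B)\big)_+ .
\end{equation}

\begin{theorem}\label{t:grad}
In this setting $\cE\le\kappa+2Kh\|D\|$, with $\kappa$ as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{cl|c}
&\text{additional assumption}&\kappa\\\hline
{\rm(a)}&D=I&(\sqrt K-1)/(\sqrt K+1)\\
{\rm(b)}&V\text{ quadratic, }\R^d\setminus B\text{ convex}&\big(1-1/(2\sqrt K)\big)^2\\
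{\rm(c)}&V\text{ quadratic}&K/(K+1)\\
{\rm(d)}&\text{none}&2K/(2K+1)
\end{array}
\]
The constants in {\rm(a)--(c)} are sharp. For every $K\ge1$, $\ep>0$ and all sufficiently small $h$, each of these classes contains an example with $d=3$, $\|D\|=1$ and $\cE\ge\kappa-\ep$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{a:grad}.
\end{proof}

\textit{Conclusions.} Once the time step is small enough, the distance-based importance function always gains a fixed power of $\gamma$ over Monte Carlo in this class. Every reversible OU diffusion has the form \eqref{e:sde} with $K=1$ in coordinates that make its stationary covariance the identity. With distance measured in those coordinates, the worst exponent as $h\downarrow0$ is $1/4$ for leaving a convex set and $1/2$ for a general $B$.

\section{Summary}\label{s:summary}

We have determined how far tuning can take RMS with a distance-based importance function. For symmetric OU chains and half-spaces, under the step-size and relaxation conditions of Theorem~\ref{t:quarter}, the workload is at most the fourth root of that of Monte Carlo, up to a factor $\gamma^{-o(1)}$. No thresholds and splitting factors improve this in the worst case. The guarantee comes from reversibility: Theorem~\ref{t:real} shows that real eigenvalues are not enough, while Theorem~\ref{t:grad} gives analogous guarantees for reversible nonlinear models.

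Three questions remain open. Our lower bounds concern the expected workload of rules fixed in advance, and do not cover parameters adapted during the run. Our mean-square guarantee is for the median of five runs, and we have not found the worst-case variance exponent of a single run. Finally, the best constant in Theorem~\ref{t:grad}(d) is only known to lie between $K/(K+1)$ and $2K/(2K+1)$.

\appendix

\section{Technical Results}\label{a:tech}

\begin{proof}[Proof of Lemma~\ref{l:age}]
Let $\Pi$ be the projection of $L^2(\mu)$ onto the constants. Then $\|2P^\tau-\Pi\|\le1$, so for $C=A$ and for $C=A^c$,
\[\|\ind_CP^\tau\ind_C\|\le\tfrac12+\tfrac12\mu(C)\le1-\beta/2 .\]
Thus the stationary chain stays in $C$ during $j\tau$ given transitions with probability at most $(1-\beta/2)^j$. If $a\ge2j\tau$, then either $X_{-2j\tau},\ldots,X_{-j\tau}$ all lie in $A$, or $X_{-j\tau},\ldots,X_0$ all lie in $A^c$. Hence $\p(a\ge2j\tau)\le2(1-\beta/2)^j$, which gives the first two claims.

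If $n_*\le4J$, the event in the last claim is empty. Otherwise Step~1 contains at least $n_*/(2J)$ disjoint blocks of $J$ transitions. Each has no crossing with probability $\p(a\ge J)$. If $\hat\alpha<1/(4J)$, then more than half of the blocks have no crossing. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
\emph{Truncation.} Put $\eta:=\gamma^{\ep/2}$. For $n<J$, let $E_n$ be the set of paths $x_0,\ldots,x_n$ that contain no crossing, end in $B$, and satisfy
\begin{equation}\label{e:good}
P^{n-j}(x_j,B)\le\eta\gamma N_j\qquad(0\le j\le n).
\end{equation}
Let $\hat\gamma_n$ be the contribution to $\hat\gamma$ of the particles with ancestral path in $E_n$. By \eqref{e:doubling}, whp $\Lambda_k/N^{(k)}\le2\Theta/(\beta n_0)\le\eta$ for all $k\le a$. So \eqref{e:many} shows that the nonnegative variable $\hat\gamma-\sum_{n<J}\hat\gamma_n$ has mean $o(\gamma)$. For consistency it remains to show that $\sum_{n<J}\hat\gamma_n$ has standard deviation $o(\gamma)$.

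\emph{Variance.} Fix $n<J$. Let $f_j(x_0,\ldots,x_j)$ be the probability that the chain extends the path $x_0,\ldots,x_j$ to an element of $E_n$. Either \eqref{e:good} fails at $j$ and $f_j=0$, or $f_j\le P^{n-j}(x_j,B)\le\eta\gamma N_j$. So $f_j\le\eta\gamma N_j$ in both cases. The variables
\[
S_{-1}:=\hat\alpha\,\hat\nu(f_0),\qquad S_j:=\hat\alpha\sum_{v\text{ in generation }j}\frac{f_j(v)}{N_v}\quad(0\le j\le n)
\]
form a martingale with $S_n=\hat\gamma_n$ and mean at most $\gamma$. Given the past, $S_j$ is a sum of independent terms, one for each transition (or each initial draw if $j=0$). A crossing contributes zero. Therefore
\[
\Exp(S_j-S_{j-1})^2\le\Exp\Big[\hat\alpha^2\sum_{v\text{ in generation }j}\frac{f_j(v)^2}{N_v^2}\Big]\le\eta\gamma\,\Exp S_j\le\eta\gamma^2 .
\]
Next, $S_{-1}$ is the average of the $n_*=n_0$ stationary variables $\ind\{X_{i-1}\notin A,X_i\in A\}f_0(X_i)$. Each has mean at most $\gamma$ and is bounded by $\eta\gamma n_0$. By the Markov property, their correlation at lag $l\ge1$ is at most $2^{-\lfloor(l-1)/\tau\rfloor}$. Thus $\Var\,S_{-1}\le(1+4\tau)\eta\gamma^2$. By Minkowski's inequality, the standard deviation of $\sum_{n<J}\hat\gamma_n$ is at most $J\sqrt{(J+5\tau)\eta}\;\gamma=o(\gamma)$.

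\emph{Workload.} Let $w(x)$ be the expected number of transitions in Step~2 when all $n_0$ particles start at $x$. Then $W=n_0+\Exp\,\hat\nu(w)$, where $\hat\nu:=0$ if $\hat\alpha=0$. Note that $m=O(\Gamma)$ and $N(1)=e^{O(\Gamma)}$. By \eqref{e:many} and \eqref{e:doubling}, the event $\{\hat\alpha\ge1/(4J)\}$ contributes to $\Exp\,\hat\nu(w)$ at most
\[
4J\,\Exp N^+\le4J\big(J\,\Exp N(H(X_0))+N(1)\,\p(a\ge J)\big)=n_0\gamma^{-o(1)} .
\]
Further, $w(x)\le N(1)\Exp_xL$ and $\hat\nu(w)^2\le n_*\hat\alpha\,\hat\nu(w^2)$. Since $\p(a=j)=\alpha\,\p_\nu(L>j)$,
\[
\Exp\big[\hat\nu(w)^2\big]\le n_*N(1)^2\alpha\,\Exp_\nu L^2=n_*N(1)^2\,\Exp(2a+1)=e^{O(\Gamma)} .
\]
By Cauchy--Schwarz and Lemma~\ref{l:age}, the event $\{0<\hat\alpha<1/(4J)\}$ contributes $o(1)$.
\end{proof}

\section{Proof of Theorem~\ref{t:grad}}\label{a:grad}

\emph{Step 1: the stationary law.} Put $R:=\sqrt{2V}$ and $u:=\min_BR\to\infty$. The bounds on the Hessian give $2V\le|\nabla V|^2\le2KV$, so $1\le|\nabla R|\le\sqrt K$ away from the origin. Since $e^{-\ep V}$ is integrable for each $\ep>0$,
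\begin{equation}\label{e:tail}
\mu(R\ge t)\le\exp\big(-t^2/2+o(u^2)\big),\quad\text{uniformly in }0\le t\le2u .
\end{equation}
The set $B$ contains a unit ball on which $R\le u+2\sqrt K$. Hence $\Gamma\sim u^2/2$ and $R(X_0)=u+o_P(u)$.

The Poincar\'e inequality $\Var_\mu f\le\mu(|\nabla f|^2)$ holds because $\nabla^2V\succeq I$ \citep{BL}, so $\tau$ is a finite constant. For large $u$ the set $\{H>0\}$ contains an open unit ball centered at distance $2$ from the origin, so $\beta$ is bounded below. Positive level sets of a distance function are Lebesgue null. Thus \eqref{e:ass} holds, and $J=O(\Gamma^2)$.

If $H(x)>0$, then $\{H\ge H(x)\}\subseteq\{R\ge u-\sqrt K\,\dist(x,B)\}$. If $H(x)=0$, then $\dist(x,B)\ge u/\sqrt K-1$. In both cases, uniformly in $x$,
\begin{equation}\label{e:G}
\log G(H(x))\le-\tfrac12\big(u-\sqrt K\,\dist(x,B)\big)_+^2+o(u^2).
\end{equation}

\emph{Step 2: the path to $B$.} We use the classical fact that a fluctuation of a reversible diffusion is a relaxation run backwards \citep{OM}. By reversibility, under $\p^*$ the time-reversed process solves \eqref{e:sde} started at $X_0$. Let $x(t)$ solve $\dot x=-D\nabla V(x)$ with $x(0)=X_0$. The time-$h$ map of this flow is a strict contraction in the norm $|D^{-1/2}\cdot|$. Over one step, Gronwall's inequality bounds the deviation of the diffusion from the flow by a constant times the oscillation of the Wiener process. Summing a geometric series gives
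\begin{equation}\label{e:track}
\max_{k\le J}|X_{-k}-x(kh)|=O_P\big(\sqrt{\log J}\big)=o_P(u).
\end{equation}

A diffusion with Lipschitz drift and constant nondegenerate noise has, at any fixed positive time, a transition density that is bounded uniformly in both arguments \citep[Theorem~1.1]{DM}. So under $\p^*$ the Lebesgue densities of the $X_{-k}$, $k\ge1$, have a common bound, and $\log\Lambda_k\le V(X_{-k})+O(1)$. Also $\log\Lambda_0=\Gamma$. Therefore, uniformly in $k\le J$,
\begin{equation}\label{e:Lam}
\log\Lambda_k\le V(x(kh))+o_P(u^2).
\end{equation}

We have $\bar H_k\ge H(X_{-k-1})$ for $k<a$, and $\bar H_a=H(X_{-a})=0$. Along the flow, $V$ drops by at most $2Kh\|D\|V(x(0))$ in one step. Put
\[\rho(t):=\frac{R(x(t))}{R(x(0))},\qquad s(t):=\frac{\dist(x(t),B)}{R(x(0))}\le\frac{|x(t)-x(0)|}{R(x(0))}.\]
Combining \eqref{e:G}--\eqref{e:Lam}, we obtain
\begin{equation}\label{e:gap}
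\frac{\log\Theta}{\Gamma}\le\sup_{t\ge0}\Big[\rho(t)^2-\big(1-\sqrt K\,s(t)\big)_+^2\Big]+2Kh\|D\|+o_P(1).
\end{equation}

\emph{Step 3: the upper bounds.} In each case we show that $\rho^2\le\psi(s)+o_P(1)$, uniformly in $t$, for an explicit $\psi$.

(a) Here $-\frac{\mathrm d}{\mathrm dt}R=|\nabla R|\,|\dot x|\ge|\dot x|$. So $s\le1-\rho$, and $\psi(s)=(1-s)_+^2$.

(b) Write $V=\frac12x^\top Sx$ and $y=S^{1/2}x$. Then $R=|y|$, and distances in $x$ are at most those in $y$. The flow is $y(t)=T_t\,y(0)$, where $T_t:=\exp(-tS^{1/2}DS^{1/2})$ satisfies $0\preceq T_t\preceq I$. The complement of $B$ is open and convex, and contains $\{|y|<u\}$. By separation, $B$ contains a half-space $\{\langle e,y\rangle\ge\langle e,y(0)\rangle\}$ with $|e|=1$ and $\langle e,y(0)\rangle\ge u$. Since $|y(0)|=u+o_P(u)$, we get $y(0)=ue+o_P(u)$. Up to $o_P(1)$ it follows that $s\le1-e^\top T_te$ and $\rho^2=e^\top T_t^2e\le e^\top T_te$. So $\psi(s)=1-s$.

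(c) In the same coordinates, $(I-T_t)^2\preceq I-T_t^2$. So $s^2\le1-\rho^2$, and $\psi(s)=1-s^2$.

(d) The dissipation rate $g:=-\frac{\mathrm d}{\mathrm dt}V=\nabla V^\top D\nabla V$ is nonincreasing, since $\dot g=-2\dot x^\top\nabla^2V\dot x$. By Cauchy--Schwarz,
\[
\big|\langle\nabla V(x(t)),x(0)-x(t)\rangle\big|\le\int_0^t\sqrt{g(t)g(t')}\,\mathrm dt'\le\int_0^tg(t')\,\mathrm dt'=V(x(0))-V(x(t)).
\]
Strong convexity now gives $\frac12|x(0)-x(t)|^2\le2\big(V(x(0))-V(x(t))\big)$. So $\psi(s)=1-s^2/2$.

Each $\psi$ is nonincreasing. Hence $\psi(s)-(1-\sqrt Ks)_+^2$ attains its maximum on $[0,K^{-1/2}]$, where it is a concave quadratic. In the four cases a maximizer is
\[
s^*=\frac1{\sqrt K+1},\qquad\frac{2\sqrt K-1}{2K},\qquad\frac{\sqrt K}{K+1},\qquad\frac{2\sqrt K}{2K+1},
\]
and the maximum is the stated $\kappa$. The upper bounds follow from \eqref{e:gap} and Proposition~\ref{p:upper}.

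\emph{Step 4: sharpness.} Let $q\in(0,1)$ and $\lambda\in(0,1]$, and take
\[
V=\tfrac12(x_1^2+x_2^2+Kx_3^2),\qquad D=\mathrm{diag}(1,\lambda,1),\qquad z=(\sqrt q,\sqrt{1-q},0).
\]
Let $B=B'\cup B''$, where $B'':=\{x_3\ge(u+\sqrt u)/\sqrt K\}$. In cases (a) and (b), let $B':=\{\langle z,x\rangle\ge u\}$, so that the complement of $B$ is convex. In case (c), let $B'$ be the closed unit ball centered at $(u+1)z$. The set $B''$ will attract the splitting effort while contributing almost nothing to $\gamma$.

We have $\min_BR=u$, $\mu(B')\ge e^{-u^2/2-O(u)}$ and $\mu(B'')\le e^{-u^2/2-u^{3/2}}$. So $X_0\in B'$ whp, and $X_0=uz+o_P(u)$. By \eqref{e:track}, $X_{-j}=uz_j+o_P(u)$ uniformly in $j\le J$, where $z_j:=e^{-jhD}z$. Thus
\[\dist(X_{-j},B)=u\min\{s_j,K^{-1/2}\}+o_P(u),\]
with $s_j=1-\langle z,z_j\rangle$ for the half-space and $s_j=|z-z_j|$ for the ball. In both cases $s_j$ increases with $j$.

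Fix $k$. Whp $a>k$, because $z_j\ne0$ for all $j$. The set $\{H\ge\bar H_k\}$ contains every point within distance $u\min\{s_k,K^{-1/2}\}-o_P(u)$ of $B''$. Hence
\[G(\bar H_k)\ge\gamma^{(1-\sqrt Ks_k)_+^2+o_P(1)} .\]
By \eqref{e:tail} and \eqref{e:dens}, applied to $C=\{R\ge u(|z_k|-\ep)\}$ for small $\ep$, we have $\Lambda_k\ge\gamma^{-|z_k|^2+o_P(1)}$. Proposition~\ref{p:lower} yields
\[\cE\ge|z_k|^2-(1-\sqrt Ks_k)_+^2 .\]

In case (a) take $\lambda=1$. Then $|z_k|=e^{-kh}=1-s_k$, and some $s_k$ lies within $h$ of $s^*$. In cases (b) and (c) take $k=\lceil\lambda^{-1/2}\rceil$ and let $\lambda\downarrow0$. Then $|z_k|^2\to1-q$, while $s_k\to q$ in (b) and $s_k\to\sqrt q$ in (c). Choose $q$ so that this limit is $s^*$. In all three cases the lower bound comes arbitrarily close to $\psi(s^*)-(1-\sqrt Ks^*)^2=\kappa$. \qed

\end{document}
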